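# Exact Solution of Hebbian Unlearning with Noisy Finite-Time Dreams at Small Unlearning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the iterative unlearning rule of Hopfield, Feinstein, and Palmer, in which a network of $N$ binary spins repeatedly relaxes from a random state and unlearns the resulting configuration, called a dream. We allow any pattern load $\alpha<1$ and dreams of any fixed length, generated with arbitrarily weak but nonzero thermal and Gaussian noise. Neither equilibrium nor high temperature is assumed. For $N\to\infty$ and a small unlearning rate $\epsilon$, we prove that during $O(N/\epsilon)$ dreams the couplings stay within $O(\sqrt\epsilon)$, in operator norm, of a function of the Hebbian matrix. This function solves a closed equation. In this regime the stabilities are Gaussian up to an error that vanishes with $\epsilon$, and every pattern keeps a positive fraction of unstable bits, so there is no error-free phase. Nevertheless, unlearning initially improves the signal-to-noise ratio for every choice of the dream parameters. For one-step synchronous dreams we solve the equation explicitly and show that the error fraction can be made arbitrarily small. Noiseless dreams run to convergence are not covered.

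## I. Introduction

The Hopfield model stores $P=\alpha N$ binary patterns in the couplings of $N$ spins [1]. With Hebbian couplings, retrieval fails above $\alpha\simeq0.14$ [2]. Hopfield, Feinstein, and Palmer proposed a remedy that needs no access to the patterns [3]. The network relaxes from a random state, the resulting dream is subtracted from the couplings with a small weight, and the procedure is repeated.

Most of what is known about this rule comes from simulations. They show a large gain in capacity [4], and a window of dream counts in which all patterns are exact fixed points when $\alpha\lesssim0.59$ [5,6]. Benedetti, Carillo, Marinari, and Mézard also observed that the rule changes the eigenvalues of the couplings but hardly moves the eigenvectors [6].

Analytical studies have replaced the dreams by simpler objects. Plakhov and Semenov unlearn the local fields of random states and prove convergence to the pseudo-inverse rule [7]. Other works study a prescribed kernel that interpolates between the Hebbian and pseudo-inverse rules [8–10], or unlearn eigenvectors directly [6]. Nokura subtracts the high-temperature equilibrium correlation matrix [11]. Takeuchi, Takahashi, and Kabashima recently gave a replica analysis of this last model, with the correlations approximated by a resolvent [12]. They leave open the validity of that approximation and the development of a dynamical theory, and they discuss how far unlearning can be understood as a map of eigenvalues.

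Our aim is to solve the iterated process itself, with dreams sampled from the nonlinear spin dynamics. We take $\alpha<1$, fix the length of a dream and a nonzero noise level, and consider $N\to\infty$ with a small rate $\epsilon$ and $O(N/\epsilon)$ dreams. In this regime we prove the following.

1. Unlearning is a map of eigenvalues up to an error $O(\sqrt\epsilon)$, and the map obeys a closed equation (Theorem 1).
2. No pattern becomes an exact fixed point. Up to an explicit time, the limiting error fraction has a positive lower bound that does not depend on the length or the noise of the dreams (Theorem 2).
3. The signal-to-noise (SN) ratio always improves initially, at a rate bounded below in terms of the energy of the dreams (Theorem 3).
4. One-step synchronous dreams generate the kernel of Refs. [8,9] (Theorem 4).

The original rule uses noiseless sequential dynamics run to convergence. It is a limit of our family at fixed $N$, whereas we take $N\to\infty$ first. We do not prove that these limits commute.

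For fixed couplings, mean-field equations of the type used below are known [13], and so are rigorous limits for averages over sites [14–16]. Such averages do not control outlying eigenvalues, which repeated unlearning could amplify. The main new step is therefore a mean-field theorem for the whole dream correlation matrix in operator norm. Its proof borrows the divergence-free decomposition from message passing [15,17], centered alternating products from free probability, and Gaussian Stein kernels [18]. Binary spins are handled by a splitting of Gaussian noise in the spirit of Ref. [19].

Section II defines the model. Section III derives the closed equation, and Sec. IV examines the resulting performance. Section V gives a summary and the remaining problems. The longer proofs are in the appendices.

## II. Model Setup

### A. Unlearning rule

Fix $0<\alpha<1$ and let $P=\lfloor\alpha N\rfloor$. The patterns $\xi^1,\dots,\xi^P$ are independent and uniform in $\{\pm1\}^N$. The Hebbian couplings $J_0$ are given by

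$$W=\frac1N\sum_{\mu=1}^P\xi^\mu(\xi^\mu)^{\mathsf T},\qquad J_0=W-\frac PN I.\tag{1}$$

A *dream* of a symmetric matrix $J$ is the final state $S^n$ of the following dynamics. The state $S^0$ is uniform in $\{\pm1\}^N$. At step $k$, the field is $h^k=JS^k+\sigma\omega^k$, where $\omega^k$ is a fresh standard Gaussian vector. Given the past and $h^k$, the spins $S_i^{k+1}\in\{\pm1\}$ are independent with means

$$(1-\rho)S_i^k+\rho\tanh\beta h_i^k.\tag{2}$$

Thus each spin makes a heat-bath update with probability $\rho$. The choice $\rho=1$ gives synchronous dynamics, and small $\rho$ approximates asynchronous dynamics.

Unlearning is the iteration

$$J_{d+1}=J_d-\frac\epsilon N\left(S_{(d)}S_{(d)}^{\mathsf T}-I\right),\tag{3}$$

where $S_{(d)}$ is a fresh dream of $J_d$. The diagonal of $J_d$ remains zero.

**Table I.** Parameters of the model. The first five do not depend on $N$.

| Symbol | Name | Range |
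|---|---|---|
| $\alpha$ | Pattern load | $0<\alpha<1$ |
| $n$ | Dream length | any integer $n\ge1$ |
| $\rho$ | Update probability | $0<\rho\le1$ |
| $\beta$ | Inverse temperature of dreams | $0<\beta<\infty$ |
| $\sigma$ | Gaussian field noise | $\sigma>0$ |
| $\epsilon$ | Unlearning rate | small, may depend on $N$ |
| $t$ | Unlearning time | $t=\epsilon d/N$ |

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $L$ denotes constants independent of $N$ and $\epsilon$.

### B. Spectrum of the Hebbian matrix

Let $x_\pm=(1\pm\sqrt\alpha)^2$. We use the Marchenko–Pastur law $\mathsf m$ and its size-biased version $\nu$,

$$\mathsf m(dx)=(1-\alpha)\delta_0(dx)+\frac{\sqrt{[(x_+-x)(x-x_-)]_+}}{2\pi x}\,dx,\qquad \nu(dx)=\frac x\alpha\,\mathsf m(dx).\tag{4}$$

Below, *analytic* means real-analytic on a neighborhood of $[0,x_+]$.

We need one result from random matrix theory [20, Theorems 2.4, 2.5, 2.10 and Remarks 2.6, 2.7]. Fix a rectangular contour around $[0,x_+]$. For large $N$, with probability at least $1-N^{-10}$, one has $\|W\|\le x_++N^{-1/3}$, and on the contour every entry of $(W-z)^{-1}-I\int(x-z)^{-1}d\mathsf m$ is at most $N^{-1/3}$ in modulus. Cauchy's formula then gives, for analytic $f$,

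$$\max_{i,j}\Big|f(W)_{ij}-\delta_{ij}\int f\,d\mathsf m\Big|\le N^{-1/4}.\tag{5}$$

Apply the Borel–Cantelli lemma to countably many shrinking contours. It follows that, almost surely, Eq. (5) holds for each analytic $f$ once $N$ is large.

## III. Mean-field analysis

We first describe a single dream by a single-site problem. We then use this description to follow the couplings over an extensive number of dreams.

### A. Single-site problem

Let $\pi$ be a compactly supported probability law with mean zero, representing the spectrum of the couplings. Vectors and matrices in this subsection are indexed by the steps $0,\dots,n$. For a strictly lower triangular matrix $\chi$, put

$$R_\lambda=(I-\lambda\chi)^{-1},\qquad M=\int\lambda R_\lambda\,d\pi,\qquad \Gamma=\int R_\lambda\,d\pi=I+\chi M.$$

The entries of $R_\lambda$ are polynomials in $\lambda$, and $M$ is strictly lower triangular.

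Draw $\zeta\sim\mathcal N(0,\Sigma)$. One spin $s=(s^0,\dots,s^n)$, with $s^0$ uniform and independent of $\zeta$, evolves by rule (2) in the field

$$h=\zeta+Mv,\qquad v=s-\chi h.\tag{6}$$

The self-consistency conditions are

$$\chi=\partial_\zeta\mathbb E s,\qquad \Delta=\mathbb E[vv^{\mathsf T}],\qquad \Sigma=\int R_\lambda(\lambda^2\Delta+\sigma^2I)R_\lambda^{\mathsf T}d\pi-M\Delta M^{\mathsf T}.\tag{7}$$

Here $\partial_\zeta$ is the derivative under a deterministic shift of $\zeta$, with $\chi$ and $M$ held fixed. Finally, define

$$\mathcal Q(\lambda)=R_\lambda(\Delta+\sigma^2\chi\chi^{\mathsf T})R_\lambda^{\mathsf T},\qquad c_\pi(\lambda)=\mathcal Q(\lambda)_{nn}.\tag{8}$$

The function $c_\pi$ is a nonnegative polynomial of degree at most $2n$.

**Lemma 1.** *Equations (6) and (7) have a unique solution. The coefficients of $c_\pi$ are locally Lipschitz in the first $2n+2$ moments of $\pi$. Moreover,*

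$$\partial_\zeta\mathbb E v=0,\qquad Q:=\mathbb E[ss^{\mathsf T}]=\int\mathcal Q\,d\pi,\qquad\int c_\pi\,d\pi=1.\tag{9}$$

*Proof.* Start from $\Delta_{00}=1$. The blocks of $\chi$ and $\Delta$ with indices at most $k$ determine the same block of

$$\Sigma=\int\left[(\lambda R_\lambda-M)\Delta(\lambda R_\lambda-M)^{\mathsf T}+\sigma^2R_\lambda R_\lambda^{\mathsf T}\right]d\pi\succeq0.$$

They therefore determine the law of $h^0,\dots,h^k,s^0,\dots,s^{k+1}$, then row $k+1$ of $\chi$, and then the next block of $\Delta$. Each step is a Gaussian expectation of a function that is smooth in $(\zeta,\chi,M)$, with derivatives of polynomial growth. Gaussian interpolation shows that such expectations are locally Lipschitz in $(\Sigma,\chi,M)$. This proves the first two assertions.

Let $V=\partial_\zeta\mathbb Ev$. Equation (6) gives $V=\chi-\chi(I+MV)$. Hence $\Gamma V=0$, so $V=0$. Gaussian integration by parts now gives $\mathbb E[v\zeta^{\mathsf T}]=0$. Since $s=\Gamma v+\chi\zeta$, we have $Q=\Gamma\Delta\Gamma^{\mathsf T}+\chi\Sigma\chi^{\mathsf T}$. Substituting $\chi(\lambda R_\lambda-M)=R_\lambda-\Gamma$ yields $Q=\int\mathcal Q\,d\pi$. Finally, $Q_{nn}=1$. ∎

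### B. Dream correlations

Let $C(J)=\mathbb E[S^n(S^n)^{\mathsf T}]$, with the average taken at fixed $J$. The next result plays the role of the resolvent approximation in Refs. [11,12]. It is proved in Appendices A and B.

**Proposition 1.** *(i) For every $\Omega>0$ there is $L$ such that, for all symmetric $J,J'$ of norm at most $\Omega$ and all $u\in\mathbb R^N$,*

$$\|C(J)-C(J')\|\le L\|J-J'\|,\qquad \mathbb E\,e^{u\cdot S^n}\le e^{L|u|^2}.$$

*(ii) Almost surely, for every analytic $f$ with $\int f\,d\mathsf m=0$,*

$$\big\|C(f(W))-c_\pi(f(W))\big\|\to0,$$

*where $\pi$ is the law of $f(x)$ under $\mathsf m$.*

### C. Flow of the eigenvalues

Proposition 1 leads to the equation

$$\boxed{\ \partial_tf_t(x)=1-c_{\pi_t}\big(f_t(x)\big),\qquad f_0(x)=x-\alpha,\ }\tag{10}$$

where $\pi_t$ is the law of $f_t(x)$ under $\mathsf m$.

**Theorem 1.** *Fix $\alpha,n,\rho,\beta,\sigma$ as in Table I. Equation (10) has a unique solution for all $t\ge0$ among continuous functions on $[0,x_+]$ with $\mathsf m$-mean zero. Each $f_t$ is analytic and strictly increasing.*

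*For every $T>0$ there are $\epsilon_0>0$ and $L$ with the following property. For almost every sequence of pattern sets there are numbers $\delta_N\to0$ such that, for large $N$ and every $0<\epsilon\le\epsilon_0$,*

$$\max_{d\le TN/\epsilon}\big\|J_d-f_{\epsilon d/N}(W)\big\|\le L\sqrt\epsilon+\delta_N\tag{11}$$

*with probability at least $1-e^{-N}$ over the dreams.*

*Proof.* By Lemma 1, the right side of Eq. (10) is a locally Lipschitz vector field on the stated function space. Hence there is a unique maximal solution. For each $x$, the value $f_t(x)$ solves the same scalar polynomial differential equation. Thus $f_t$ is strictly increasing. On a compact time interval it also extends analytically to a fixed neighborhood of $[0,x_+]$.

Since $c_\pi\ge0$, we have $f_t\le x_+-\alpha+t$. The atom of $\mathsf m$ at zero and Eq. (9) give $(1-\alpha)c_{\pi_t}(f_t(0))\le1$. Therefore $f_t\ge f_t(0)\ge-\alpha-t/(1-\alpha)$, and the solution is global.

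Put $F_t=f_t(W)$ and $\Omega=2+\max_{t\le T,\,x\in[0,x_+]}|f_t(x)|$. For large $N$ we have $\|F_t\|\le\Omega-1$. Both $C(F_t)$ and $c_{\pi_t}(F_t)$ are Lipschitz in $t$, uniformly in $N$. Proposition 1(ii), applied on a fine grid of times, therefore gives

$$\delta'_N:=\sup_{t\le T}\|C(F_t)-c_{\pi_t}(F_t)\|\to0.$$

Let $\tau=\epsilon/N$, and let $d^*$ be the first index with $\|J_d\|>\Omega$. Consider the martingale

$$\mathcal M_d=\tau\sum_{j<d\wedge d^*}\big(S_{(j)}S_{(j)}^{\mathsf T}-C(J_j)\big).$$

Fix a unit vector $u$. By Proposition 1(i), the increments of $u^{\mathsf T}\mathcal M_du$ are conditionally subexponential at scale $L\tau$. For $\epsilon\le1$, the maximal Bernstein inequality gives

$$\mathbb P\Big(\max_{d\le T/\tau}|u^{\mathsf T}\mathcal M_du|>A\sqrt\epsilon\Big)\le2e^{-N\min(A^2/T,\,A)/L}.$$

Choose $A$ large and take a union bound over a $1/4$-net of the sphere with at most $9^N$ points. Then $\max_{d\le T/\tau}\|\mathcal M_d\|\le2A\sqrt\epsilon$ with probability at least $1-e^{-N}$.

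On this event, subtract the integrated Eq. (10) from Eq. (3). For $d\le d^*\wedge(T/\tau)$, the errors $e_d=\|J_d-F_{\tau d}\|$ satisfy

$$e_d\le L\left(\sqrt\epsilon+\delta_N'+N^{-1}\right)+L\tau\sum_{j<d}e_j.$$

Gronwall's inequality gives Eq. (11) for these $d$. For small $\epsilon_0$ and large $N$ the bound is below one, which forces $d^*>T/\tau$. ∎

As $\epsilon\to0$, the limiting couplings thus have the eigenvectors of $W$, and their eigenvalues never cross. For the dynamics (2), this establishes the picture observed numerically in Ref. [6].

## IV. Performance analysis

### A. Stabilities and the absence of an error-free phase

The stability of bit $i$ of pattern $\mu$ is $\xi_i^\mu(J\xi^\mu)_i$. The bit is *unstable* if this number is negative. In that case the pattern is not a fixed point of the retrieval dynamics $S\mapsto\operatorname{sgn}(JS)$. Define the signal, the noise variance, and the inverse SN ratio by

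$$a_t=\int f_t\,d\nu,\qquad b_t=\operatorname{Var}_\nu f_t,\qquad r_t=b_t/a_t^2.\tag{12}$$

Both $a_t$ and $b_t$ are positive, because $f_t$ is strictly increasing with $\mathsf m$-mean zero. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Fix the parameters as in Theorem 1, and let $T>0$. There are $\epsilon_0,\kappa>0$ and $L$ such that, for any sequence $\epsilon=\epsilon_N\in(0,\epsilon_0]$, the following hold with probability tending to one, simultaneously for all $d\le TN/\epsilon$ and all $\mu$.*

*(i) With $t=\epsilon d/N$,*

$$\sup_y\left|\frac1N\#\{i:\xi_i^\mu(J_d\xi^\mu)_i<y\}-\Phi\Big(\frac{y-a_t}{\sqrt{b_t}}\Big)\right|\le L\epsilon^{1/3}+o(1).\tag{13}$$

*(ii) Pattern $\mu$ has at least $\kappa N$ unstable bits.*

*In addition, for $t<t_*:=\alpha(2\sqrt\alpha-\alpha)$ and all $n,\rho,\beta,\sigma$,*

$$r_t\ge\int\Big(1-\frac{x}{1-t/\alpha}\Big)_+^2\nu(dx)>0.\tag{14}$$

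*Proof.* Appendix C proves Eq. (13) with $f_t(W)$ in place of $J_d$ and with error $o(1)$. A perturbation of operator norm $\delta$ changes at most $\delta^{2/3}N$ stabilities of a pattern by more than $\delta^{2/3}$. Since $b_t$ is bounded below on $[0,T]$, Theorem 1 gives (i). Taking $y=0$ and decreasing $\epsilon_0$ gives (ii).

For Eq. (14), put $F=f_t+\alpha-t$. Equations (9) and (10) give $F(x)\le x$ and $\int(x-F)\,d\mathsf m=t$. Let $\mathsf m_+$ be $\mathsf m$ conditioned on $x>0$. It has mean one, so $\int F\,d\mathsf m_+\ge1-t/\alpha$. Since $F$ is increasing and $d\nu=x\,d\mathsf m_+$,

$$\bar F:=\int F\,d\nu\ge1-t/\alpha>x_-.$$

Now $0<a_t=\bar F-\alpha+t\le\bar F$, while $b_t\ge\int(\bar F-x)_+^2d\nu$. Dividing proves Eq. (14). ∎

As $N\to\infty$ and $\epsilon\to0$, the error fraction is therefore $\Phi(-r_t^{-1/2})$. Before $t_*$, it cannot be driven to zero by making the dreams longer or colder. The admissible rate $\epsilon_0$ does depend on the dream parameters. The time $t_*$ is the spectral area that must be removed to flatten the nonzero eigenvalues of $W$, which also appears in the eigenvector algorithm of Ref. [6].

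### B. Signal-to-noise ratio

Initially $a_0=1$ and $r_0=\alpha$. We measure the depth of the first dreams by

$$\mathcal E=\int\lambda\,c_{\pi_0}(\lambda)\,d\pi_0=\lim_{N\to\infty}\frac1N\mathbb E\big[(S^n)^{\mathsf T}J_0S^n\big],$$

so that their energy per spin is $-\mathcal E/2$.

**Theorem 3.** *For all parameters in Table I, $\mathcal E>0$ and*

$$\frac{dr_t}{dt}\Big|_{t=0}\le-2\big(\sqrt{\alpha+\mathcal E}-\sqrt\alpha\big)^2<0.\tag{15}$$

*Proof.* The law $\pi_0$ has mean zero and variance $\alpha$. In the variable $\lambda=x-\alpha$, we have $d\nu=(1+\lambda/\alpha)\,d\pi_0$. Differentiating $1+r_t=a_t^{-2}\int f_t^2d\nu$ gives

$$\dot r_0=-\frac2\alpha\int(\lambda^2-\lambda-\alpha)\,c_{\pi_0}(\lambda)\,d\pi_0.\tag{16}$$

*Step 1: response form.* We bring the single-site problem to the form used in Ref. [13]. Equation (6) reads

$$h=\phi+\Lambda s,\qquad\phi=\Gamma^{-1}\zeta,\qquad\Lambda=\Gamma^{-1}M.$$

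The response of $\mathbb Es$ to a shift of $\phi$ is $G=\chi\Gamma$. The matrices $\Gamma,M,\Lambda,G$ are power series in the nilpotent matrix $\chi$. Since $G=\chi+O(\chi^2)$, they are also power series in $G$, and

$$\Gamma=1+G\Lambda,\qquad M=\Lambda+G\Lambda^2.$$

For a series $p=\sum_mp_mG^m$, write $p[Q]=\sum_{k,l\ge0}p_{k+l+1}G^kQ(G^{\mathsf T})^l$. We claim that

$$\int\lambda\mathcal Q\,d\pi=\Gamma[Q],\qquad\int\lambda^2\mathcal Q\,d\pi=M[Q],\qquad\mathbb E[\phi\phi^{\mathsf T}]=\sigma^2I+\Lambda[Q].\tag{17}$$

Let $X$ denote left multiplication by $\chi$, and $Y$ right multiplication by $\chi^{\mathsf T}$. These operators commute. A subscript $X$ or $Y$ denotes substitution for $\chi$ in a series. Put

$$k_j=\int\frac{\lambda^j\,d\pi}{(1-\lambda X)(1-\lambda Y)},\qquad\tilde\Delta=\Delta+\sigma^2\chi\chi^{\mathsf T}.$$

Then $\int\lambda^j\mathcal Q\,d\pi=k_j\tilde\Delta$, and in particular $Q=k_0\tilde\Delta$. As formal series,

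$$k_0=\frac{G_X-G_Y}{X-Y},\qquad k_1=\frac{\Gamma_X-\Gamma_Y}{X-Y},\qquad k_2=\frac{M_X-M_Y}{X-Y}.$$

Since $p[Q]=\frac{p_X-p_Y}{G_X-G_Y}Q$, this proves the first two identities in Eq. (17). For the third, use

$$XY(k_2-M_XM_Y)=k_0-\Gamma_X\Gamma_Y,\qquad k_2-M_XM_Y=\Gamma_X\Gamma_Y\frac{\Lambda_X-\Lambda_Y}{X-Y}.$$

The first relation turns Eq. (7) into $\Sigma=(k_2-M_XM_Y)\tilde\Delta+\sigma^2\Gamma\Gamma^{\mathsf T}$. The second then gives the claim.

As a scalar series, $G$ is the Cauchy transform of $\pi$ at $1/\chi$, and $\Lambda=1/\chi-1/G$. For $\pi=\pi_0$, the Marchenko–Pastur equation therefore gives

$$\Lambda=\alpha A,\qquad A=\sum_{m\ge1}G^m.$$

*Step 2: positivity.* We show by induction that all entries of $G$ and $Q$ are nonnegative. Suppose this holds for indices up to $k$. The same then holds for $\Lambda$ and, by Eq. (17), for $\mathbb E[\phi\phi^{\mathsf T}]$.

Realize a heat-bath update as $s^{j+1}=\operatorname{sgn}(h^j+\vartheta^j)$ with independent logistic variables $\vartheta^j$. Given the update times, $s^0,\dots,s^{k+1}$ are odd, nondecreasing functions of $(s^0,\phi^0,\dots,\phi^k,\vartheta)$. Hence row $k+1$ of $G$ is nonnegative.

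Pitt's theorem [21] states that nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. This property survives the addition of independent variables. The conditional means vanish by oddness, so the next block of $Q$ is nonnegative.

It follows that $q:=(AQA^{\mathsf T})_{nn}\ge G_{n,n-1}^2>0$, because $G_{n,n-1}=\rho\beta\,\mathbb E\operatorname{sech}^2\beta h^{n-1}$.

*Step 3: the bound.* We have

$$\Gamma=1+\alpha\sum_{m\ge2}G^m,\qquad M-\Gamma-\alpha G=-1+\alpha^2\sum_{m\ge3}(m-2)G^m.$$

Equation (17) and Step 2 give

$$\int(\lambda^2-\lambda-\alpha)c_{\pi_0}\,d\pi_0=\alpha^2\sum_{k+l\ge2}(k+l-1)\big(G^kQ(G^{\mathsf T})^l\big)_{nn}\ge\alpha^2q.$$

They also give $\mathcal E=\alpha[2(AQ)_{nn}+q]>0$. By the Cauchy–Schwarz inequality, $(AQ)_{nn}\le\sqrt q$. Thus $\alpha q\ge(\sqrt{\alpha+\mathcal E}-\sqrt\alpha)^2$, and Eq. (16) completes the proof. ∎

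### C. One-step dreams

**Theorem 4.** *Let $n=\rho=1$, with any $\alpha,\beta,\sigma$ as in Table I. Then*

$$f_t(x)=A_t\left(\frac{x}{1+\theta_tx}-\int\frac{x'}{1+\theta_tx'}\,\mathsf m(dx')\right),\tag{18}$$

*where $A_t\ge1$ and $\theta_t$ increases from $0$ to $\infty$. In particular, $r_t\to0$ as $t\to\infty$.*

*Proof.* Put $m_2=\int\lambda^2d\pi$ and $\gamma=\beta\,\mathbb E\operatorname{sech}^2\beta h^0$, where $h^0\sim\mathcal N(0,m_2+\sigma^2)$. Equations (6)–(8) give $\chi_{10}=\gamma$ and $c_\pi(\lambda)=1+\gamma^2(\lambda^2-m_2)$.

Write $\bar e_t$ for the integral in Eq. (18). Substitution shows that Eq. (18) solves Eq. (10) if

$$\dot\theta=\gamma^2A,\qquad\dot A=2\gamma^2A^2\bar e,\qquad(\theta_0,A_0)=(0,1).$$

We have $\gamma\le\beta$, and $A\bar e=-f_t(0)$ is bounded on finite time intervals. Hence this system does not blow up.

Suppose that $\theta$ stayed bounded. Since $d\log A/d\theta=2\bar e\le2\alpha$, both $A$ and $m_2$ would stay bounded. Then $\dot\theta\ge\gamma^2$ would be bounded below, a contradiction.

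Finally, $\theta x/(1+\theta x)\to1$ uniformly on $[x_-,x_+]$. After rescaling $f_t$ by $\theta_t/A_t$, the signal tends to $1-\alpha$ and the noise variance tends to zero. ∎

Up to scale and a multiple of the identity, Eq. (18) gives the kernel $W(I+\theta W)^{-1}$ of Refs. [8,9]. Here it is generated by the rule (3) with binary dreams. By Theorem 2, for every $\alpha<1$, any prescribed positive error fraction is reached with $O(N)$ such dreams at a sufficiently small fixed rate.

## V. Conclusion

We solved iterated Hebbian unlearning at loads $\alpha<1$, for noisy dreams of any fixed length, in the limit of a large network and a small rate. The couplings remain a function of the Hebbian matrix, and the function obeys Eq. (10). This equation preserves the order of the eigenvalues, so the nonzero band cannot collapse in finite time. Unlearning therefore reduces the crosstalk at first but does not eliminate it at any finite time.

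This suggests that the error-free window seen in simulations is a finite-size effect. With a small error fraction $e$, all $\alpha N^2$ stabilities can be positive as long as $\alpha N^2e\ll1$. For noiseless dreams run to convergence, this interpretation remains a conjecture.

Two further questions are open. One is whether $r_t$ keeps decreasing for long dreams, which is now a question about Eq. (10) alone. The other is the behavior at a rate $\epsilon$ that is not small.

## Appendix A: Mean-field estimates in operator norm

### 1. Smooth programs

Call a smooth function *regular* if each of its derivatives of order at least one is bounded. Compositions and linear combinations of regular functions are regular.

A *program* is a finite list of random vectors in $\mathbb R^N$, called fields. Let $Z_i$ collect their $i$-th coordinates, and write $F(Z)=(F(Z_i))_{i\le N}$.

* The fields of depth zero are independent standard Gaussian vectors, collectively denoted by $g$.
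* A field of depth $\ell\ge1$ has the form $z=HF(Z)$. Here $H$ is a deterministic symmetric matrix of bounded norm. The function $F$ is odd and regular, and depends only on fields of smaller depth.

The list and the functions do not depend on $N$. Every field is odd in $g$.

A *letter* is a deterministic matrix of bounded norm, or a diagonal matrix $D=\operatorname{diag}\varphi(Z_i)$ with $\varphi$ bounded and regular. We call these matrix letters and diagonal letters. A diagonal letter is even or odd according to $\varphi$. A *word* is a finite product of letters, and has deterministically bounded norm. By the chain rule, the Jacobian of a field with respect to each Gaussian vector is a sum of words whose diagonal letters are even and involve only smaller depths.

Let $\|\cdot\|_p$ denote the $L^p$ norm, with $p\ge2$. The Gaussian Poincaré inequality [22] and the boundedness of the Jacobians give

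$$\|X-\mathbb EX\|_p\le L_p\Big\|\Big(\sum_r|\partial X/\partial Z_r|^2\Big)^{1/2}\Big\|_p\tag{A1}$$

for smooth $X=X(Z_1,\dots,Z_N)$. For a word $w$,

$$\frac{\partial w_{ij}}{\partial Z_r}=\sum_{w=w'Dw''}w'_{ir}\,\nabla\varphi(Z_r)\,w''_{rj},\tag{A2}$$

where the sum runs over its diagonal letters. We also use the standard identity

$$\operatorname{Cov}(X,Y)=\int_0^1\mathbb E\big[\nabla X(g_\theta)\cdot\nabla Y(g)\big]d\theta,\qquad g_\theta=\theta g+\sqrt{1-\theta^2}\,\hat g,\tag{A3}$$

where $\hat g$ is an independent copy of $g$ (see, e.g., Ref. [18]). All constants below depend on the functions $F$ and $\varphi$ only through bounds on their derivatives and on the letters.

**Lemma 2.** *For every word $w$ and deterministic $u$, one has $\sum_i\|(wu)_i\|_p^2\le L_p|u|^2$.*

*Proof.* Induct on the number of diagonal letters, for all $p$ at once. The means contribute $|\mathbb Ewu|^2\le L|u|^2$. By Eqs. (A1) and (A2),

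$$\|(wu)_i-\mathbb E(wu)_i\|_p^2\le L_p\sum_{w=w'Dw''}\sum_r\|w'_{ir}\|_{2p}^2\,\|(w''u)_r\|_{2p}^2.$$

Sum over $i$ using the hypothesis for $w'e_r$, and then over $r$ using it for $w''u$. ∎

**Lemma 3.** *Let two programs $Z,\tilde Z$ share their Gaussian vectors and functions, and let their matrices differ by at most $\delta$ in norm. For odd regular $F$ and $|u|=1$,*

$$\|u\cdot F(Z)\|_p\le L_p,\qquad\|u\cdot(F(Z)-F(\tilde Z))\|_p\le L_p\delta.$$

*Proof.* Both variables are odd and so have mean zero. The first bound follows from Eq. (A1).

Suppose that the fields on which $F$ depends satisfy $\max_i\|Z_i-\tilde Z_i\|_p\le L_p\delta$ for all $p$. By telescoping, the gradient in $g$ of the second variable is a finite sum of terms $\tilde w'(X-\tilde X)w''u$, where $X,\tilde X$ are corresponding letters. For matrix letters, such a term has length at most $L\delta$. For diagonal letters, Lemma 2 gives

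$$\big\||(D-\tilde D)w''u|\big\|_p^2\le\sum_r\|D_{rr}-\tilde D_{rr}\|_{2p}^2\|(w''u)_r\|_{2p}^2\le L_p\delta^2.$$

The Poincaré inequality gives the second bound for this $F$. The supposition is trivial at depth zero. It passes to the next depth through

$$z_i-\tilde z_i=e_i^{\mathsf T}(H-\tilde H)F(Z)+e_i^{\mathsf T}\tilde H\big(F(Z)-F(\tilde Z)\big).\qquad∎$$

### 2. A cancellation due to spin reversal

Call a random variable *small* if its $L^p$ norms are at most $L_pN^{-c}$, with $c>0$ independent of $p$. The maximum of $N^2$ uniformly small variables is small, as one sees by taking $p$ large.

A word is *almost diagonal* if its largest off-diagonal entry in modulus is small. Write $K\odot A$ for the entrywise product with its diagonal set to zero. The Schur product bound gives $\|K\odot A\|\le2\|K\|\|A\|$.

**Lemma 4.** *Let $K,A,B$ be words whose diagonal letters are even, and let $O$ be an odd diagonal letter. Suppose that all consecutive subwords of $K$ and $A$ are almost diagonal. Then, for some $c>0$,*

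$$\sup_{|v|=1}\mathbb E\,|(K\odot A)\,O\,Bv|^2\le LN^{-c}.$$

*Proof.* Induct on the total number of diagonal letters in $K,A,B$. Put $b=OBv$ and $Y=(K\odot A)b$. Let $\kappa$ be the largest modulus of an off-diagonal entry of a subword of $K$ or $A$. Since $Y$ is odd in $g$, Eq. (A1) gives

$$\mathbb E|Y|^2\le L\,\mathbb E\sum_{l,r}|\partial Y_l/\partial Z_r|^2.$$

There are three kinds of terms.

1. The derivative acts on $K=K'DK''$. The term is at most $L|K'_{lr}|\,|\sum_{m\ne l}K''_{rm}A_{lm}b_m|$. The squares with $r\ne l$ sum to at most $L\kappa^2\sum_{l,m}A_{lm}^2b_m^2\le L\kappa^2$. Those with $r=l$ sum to at most $L|(K''\odot A)b|^2$, to which the induction hypothesis applies. Derivatives of $A$ are treated in the same way.

2. The derivative acts on $O$. The squares sum to at most $L\sum_{l\ne r}K_{lr}^2A_{lr}^2(Bv)_r^2\le L\kappa^2$.

3. The derivative acts on $B=B'DB''$. The squares sum to at most $L\sum_r|Y^{(r)}|^2(B''v)_r^2$, where $Y^{(r)}=(K\odot A)OB'e_r$. We have $|Y^{(r)}|\le L$, so the induction hypothesis gives $\mathbb E|Y^{(r)}|^4\le LN^{-c}$. By the Cauchy–Schwarz inequality and Lemma 2, the expected sum is at most $LN^{-c/2}$. ∎

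### 3. State evolution

Fix patterns for which Eq. (5) holds, and take $N$ large. From now on, matrix letters have the form $f(W)$ with $f$ analytic. Such a letter is *centered* if $\int f\,d\mathsf m=0$.

Consider a program with fields $z^a=f_a(W)F_a(Z)$ and centered matrices. Define a centered Gaussian vector $\mathsf Z$ recursively. Its $g$-components are standard and independent of its $z$-components, and

$$\mathbb E[\mathsf z^a\mathsf z^b]=\int f_af_b\,d\mathsf m\ \cdot\ \mathbb E[F_a(\mathsf Z)F_b(\mathsf Z)].\tag{A4}$$

An odd regular $F$ is *divergence-free* if $\mathbb E\,\partial F(\mathsf Z)/\partial\mathsf z^a=0$ for every $a$. The program is *balanced* if every $F_a$ is divergence-free.

An even diagonal letter is *centered* if $\mathbb E\varphi(\mathsf Z)=0$. A word is *reduced* if it alternates between centered matrix letters and centered even diagonal letters. Any word whose diagonal letters are even is a linear combination of $I$ and reduced words. To see this, merge adjacent letters of the same type, split off their means, and repeat.

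**Lemma 5.** *For a balanced program, the following hold.*

*(a) If $\varphi$ is smooth and its second derivatives grow at most linearly, then $\max_i|\mathbb E\varphi(Z_i)-\mathbb E\varphi(\mathsf Z)|$ is small.*

*(b) Let $w$ be reduced. If it contains a diagonal letter, then $\|\mathbb Ew\|$ is small. If it contains a matrix letter, then $\max_{i,j}|w_{ij}|$ is small.*

*(c) For divergence-free $F,F'$, the norm $\big\|\mathbb E[F(Z)F'(Z)^{\mathsf T}]-\mathbb E[F(\mathsf Z)F'(\mathsf Z)]\,I\big\|$ is small.*

*Proof.* We begin with two observations.

First, the fields evaluated at $g$ and at $g_\theta$ together form a balanced program of the same depth, with Gaussian vectors $(g,\hat g)$. We call it the doubled program. Its bounds are uniform in $\theta$.

Second, the chain rule and induction on depth give the following structure. The Jacobian of a field $z$ is a combination of reduced words beginning with a matrix letter. The Jacobian of a divergence-free $F(Z)$ is a combination of $I$ and reduced words beginning with a diagonal letter. We will combine this with the following rule.

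> $(*)$ If $w,w'$ are each either $I$ or a reduced word beginning with a letter of a given type, then $ww'^{\mathsf T}$ is a combination of $I$ and reduced words containing a letter of that type.

Indeed, if the two touching letters have different types, the product is reduced. Otherwise, merge them and split off the mean. The centered part gives a reduced word of the required kind, and the mean multiplies a shorter product of the same form.

We now induct on the depth $\ell$, over all balanced programs. At depth zero, (a) is exact.

*Proof of (b) at depth $\ell$, given (a) at depth $\ell$ and (b) at smaller depths.* Induct on the number of diagonal letters. With none, the claim is Eq. (5).

To bound the mean, remove a leading matrix letter if there is one, and write $w=DB$. For unit vectors $u,v$,

$$u^{\mathsf T}\mathbb E[w]v=\sum_lu_l\,\mathbb ED_{ll}\,\mathbb E(Bv)_l+\sum_lu_l\operatorname{Cov}\big(D_{ll},(Bv)_l\big).$$

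The first sum is small by (a). By Eqs. (A2) and (A3), the second is an integral over $\theta$ of finitely many terms

$$\mathbb E\sum_{l,m}u_l\,\tilde O_{ll}\,K_{lm}\,B'_{lm}\,O_{mm}\,(B''v)_m,\qquad B=B'D'B''.\tag{A5}$$

Here $\tilde O$ and $O$ are partial derivatives of $D$ and $D'$, so they are odd diagonal letters. The word $K$ comes from a product of two Jacobians of fields. It belongs to the doubled program at depth below $\ell$, and is a multiple of $I$ if $\ell=0$. All its subwords are therefore almost diagonal.

The word $B'$ is reduced, begins with a matrix letter, and has fewer diagonal letters than $w$. Hence all its entries are small, and all its subwords are almost diagonal. The terms $l=m$ in Eq. (A5) thus have a small sum. The terms $l\ne m$ have a small sum by Lemma 4, applied in the doubled program. The bounds are uniform in $u,v$, so $\|\mathbb Ew\|$ is small.

Now let $w$ contain a matrix letter. We have just bounded $\mathbb Ew_{ij}$. In each splitting $w=w'Dw''$, at least one of $w',w''$ contains a matrix letter, and has small entries by induction. The other has bounded norm. Hence $\sum_r(w'_{ir}w''_{rj})^2$ is small, and Eq. (A1) completes the proof of (b).

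*Proof of (c) at depth $\ell$.* By Eq. (A3), the matrix $\mathbb E[F(Z)F'(Z)^{\mathsf T}]$ is an average of products of two Jacobians. By $(*)$ and (b) for the doubled program, it differs from a multiple of $I$ by a matrix of small norm. Applying (a) to $FF'$ identifies the multiple.

*Proof of (a) at depth $\ell+1$.* Let $U_a$ be the Jacobian of field $a$, and put

$$\mathcal T_i^{ab}=\int_0^1\big(U_a(g_\theta)U_b(g)^{\mathsf T}\big)_{ii}\,d\theta.$$

Equation (A3) gives $\mathbb E[Z_i^a\psi(Z_i)]=\sum_b\mathbb E[\mathcal T_i^{ab}\partial_b\psi(Z_i)]$ for smooth $\psi$ with derivatives of polynomial growth. By $(*)$ and (b) at depth $\ell$, the matrix $\mathcal T_i$ is within a small error of a constant, and hence of its mean $\mathbb E[Z_iZ_i^{\mathsf T}]$.

This mean is within a small error of $\operatorname{Cov}\mathsf Z$. For two $z$-fields, this follows from (c), Eq. (5), and Eq. (A4). For a $z$-field and a Gaussian vector, it follows from (b).

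Take $\mathsf Z$ independent of everything else, and let $Z_i^\tau=\sqrt\tau Z_i+\sqrt{1-\tau}\,\mathsf Z$. Then

$$\frac d{d\tau}\mathbb E\varphi(Z_i^\tau)=\frac12\sum_{a,b}\mathbb E\big[(\mathcal T_i-\operatorname{Cov}\mathsf Z)^{ab}\,\partial_a\partial_b\varphi(Z_i^\tau)\big].$$

The moments of $Z_i$ are bounded by Lemma 3. The Cauchy–Schwarz inequality now proves (a). ∎

## Appendix B: Detailed analysis of the dream correlations

This appendix proves Proposition 1. The main point is that the binary dynamics has an exact representation as a smooth program.

### 1. Smoothing the spins

Let $\|J\|\le\Omega$, and put

$$\eta=\frac\sigma{2\Omega},\qquad\psi(\lambda)=\sqrt{\sigma^2-\eta^2\lambda^2}.$$

The noise $\sigma\omega^k$ has the same law as $\eta J\gamma^k+\psi(J)g'^k$, where $\gamma^k,g'^k$ are independent standard Gaussian vectors. We may therefore write

$$h^k=Jy^k+\psi(J)g'^k,\qquad y^k=S^k+\eta\gamma^k.\tag{B1}$$

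Condition on $g'$, so that $h^k$ is a function of $y^0,\dots,y^k$. By induction and Bayes' rule, the spins $S_i^k$ are independent given $y^0,\dots,y^{k-1}$. Their conditional means are $\tanh\ell_i^k$, where $\ell_i^0=0$ and

$$\tanh\ell_i^{k+1}=(1-\rho)\tanh\big(\ell_i^k+y_i^k/\eta^2\big)+\rho\tanh\beta h_i^k.\tag{B2}$$

This update of $\ell$ is odd and regular. Indeed,

$$\operatorname{artanh}[(1-\rho)\tanh p+\rho\tanh q]=\frac12\log\frac{e^{p+q}+(1-\rho)e^{p-q}+\rho e^{q-p}}{e^{-p-q}+(1-\rho)e^{q-p}+\rho e^{p-q}},$$

and the logarithm of a positive sum of exponentials of linear forms is regular.

Next define $\Psi(\ell,g)=Y(1)$ by

$$Y'(\tau)=\tanh\big(\ell+\tau Y(\tau)/\eta^2\big),\qquad Y(0)=\eta g.$$

The map $\Psi$ is odd. It is regular by Gronwall's inequality, because all derivatives of the right side in $(\ell,Y)$ are bounded.

Let $s$ be a spin of mean $\tanh\ell$ and $\gamma$ an independent standard Gaussian. The right side above equals $\mathbb E[s\mid\tau s+\eta\gamma=Y]$, which is the velocity in the continuity equation for the law of $\tau s+\eta\gamma$. Thus, for standard Gaussian $g$, the variable $\Psi(\ell,g)$ has the law of $s+\eta\gamma$.

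Consequently, we can generate the process $(y,h)$ by setting $y_i^k=\Psi(\ell_i^k,g_i^k)$ with fresh Gaussians. Together with Eq. (B2), this gives

$$y_i^k=\Psi_k(g_i^0,\dots,g_i^k,h_i^0,\dots,h_i^{k-1})\tag{B3}$$

with odd regular $\Psi_k$. The argument used only that $h^k$ is a function of $y^0,\dots,y^k$ and of independent auxiliary variables. We will apply it again to a single site.

### 2. Proof of part (i)

Equations (B1) and (B3) define a program with matrices $J$ and $\psi(J)$. The power series of $\psi$ shows that $J\mapsto\psi(J)$ is Lipschitz in operator norm for $\|J\|\le\Omega$. Since $\gamma^n$ is independent of $S^n$,

$$\mathbb E[y^n(y^n)^{\mathsf T}]=C(J)+\eta^2I.\tag{B4}$$

Lemma 3 now gives the Lipschitz bound.

The variable $u\cdot y^n$ is an odd, $L|u|$-Lipschitz function of Gaussians. Jensen's inequality and Gaussian concentration give $\mathbb Ee^{u\cdot S^n}\le\mathbb Ee^{u\cdot y^n}\le e^{L|u|^2}$.

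### 3. Proof of part (ii)

Let $J=f(W)$, choose $\Omega>\max|f|$, and let $\chi,M,\Delta,\Sigma$ solve the single-site problem for $\pi$. These matrices act on the step index, while $J$ acts on the site index. Define $u=y-\chi h$. Equation (B1) gives

$$h=R_J\big(Ju+\psi(J)g'\big),\qquad y=R_J\big(u+\chi\psi(J)g'\big),\tag{B5}$$

where $R_J$ is $R_\lambda$ evaluated at $\lambda=J$.

Put $M'=\int\psi R_\lambda\,d\pi$. For $r\le k<n$, introduce the fields

$$z^{kr}=(\lambda R_\lambda-M)_{kr}\big|_{\lambda=J}\,u^r,\qquad z'^{kr}=(\psi R_\lambda-M')_{kr}\big|_{\lambda=J}\,g'^r.$$

Their matrices are centered, and

$$h=Mu+\tilde\zeta,\qquad\tilde\zeta^k=\sum_{r\le k}\big(z^{kr}+z'^{kr}+M'_{kr}g'^r\big).\tag{B6}$$

By Eqs. (B3) and (B6), $u^k$ is an odd regular function of $g^0,\dots,g^k$ and $\tilde\zeta^0,\dots,\tilde\zeta^{k-1}$ at the same site. We have therefore defined a program. We claim that, under its Gaussian law $\mathsf Z$,

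$$\mathbb E\,\partial u/\partial\tilde\zeta=0,\qquad\mathbb E[uu^{\mathsf T}]=\Delta+\eta^2I,\qquad\mathbb E[ug'^{\mathsf T}]=0.\tag{B7}$$

The third identity follows from the first by Gaussian integration by parts. The first two hold for $u^0$. Suppose they hold through step $k$. By Eq. (A4), the vector $(\tilde\zeta^0,\dots,\tilde\zeta^k)$ is independent of $g^0,\dots,g^n$. Its covariance is the corresponding block of

$$\int\Big[(\lambda R_\lambda-M)(\Delta+\eta^2I)(\lambda R_\lambda-M)^{\mathsf T}+\psi^2R_\lambda R_\lambda^{\mathsf T}\Big]d\pi=\Sigma-\eta^2MM^{\mathsf T}.$$

Now use the representation (B3) in reverse, for one site with auxiliary variable $\tilde\zeta$. In law, $y=s+\eta\gamma$, where $s$ is a spin driven by

$$h=\zeta+M(s-\chi h),\qquad\zeta=\tilde\zeta+\eta M\gamma.$$

The covariance of $\zeta$ through step $k$ is $\Sigma$. This is exactly the single-site problem (6), and $u=v+\eta\gamma$ through step $k+1$.

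A shift of $\tilde\zeta$ is the same shift of $\zeta$, so Eq. (9) gives the first identity at step $k+1$. Integration by parts then gives $\mathbb E[v\gamma^{\mathsf T}]=0$, which proves the second. This establishes Eq. (B7).

The program is thus balanced, and all $u^r$ and $g'^r$ are divergence-free. By Lemma 5(c) and Eq. (B5), the matrix $\mathbb E[y^n(y^n)^{\mathsf T}]$ is within $o(1)$ in norm of

$$\Big[R_\lambda\big(\Delta+\eta^2I+(\sigma^2-\eta^2\lambda^2)\chi\chi^{\mathsf T}\big)R_\lambda^{\mathsf T}\Big]_{nn}\quad\text{at }\lambda=J.$$

Since $\lambda R_\lambda\chi=R_\lambda-I$, the terms containing $\eta^2$ sum to $\eta^2(R_\lambda+R_\lambda^{\mathsf T}-I)_{nn}=\eta^2$. The remaining terms give $c_\pi(\lambda)$. Comparison with Eq. (B4) completes the proof. ∎

## Appendix C: Detailed calculation of the stabilities

We prove Eq. (13) for $f_t(W)$ with error $o(1)$, uniformly in $t\le T$ and $\mu$. We use two inequalities for $\xi$ uniform in $\{\pm1\}^N$.

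* A convex 1-Lipschitz function of $\xi$ deviates from its mean by more than $s$ with probability at most $Le^{-s^2/L}$ [23].
* For $\|A\|\le1$ and $0<s\le1$, one has $|\xi^{\mathsf T}A\xi-\operatorname{Tr}A|>sN$ with probability at most $2e^{-Ns^2/L}$ [24].

First let $p$ be a polynomial. Fix $\xi=\xi^\mu$ and write $W=W'+\xi\xi^{\mathsf T}/N$. Equation (5) also holds for $W'$, simultaneously for all $\mu$, with probability tending to one.

By induction on the degree, $p(W)\xi$ is a combination of the vectors $W'^j\xi$ whose coefficients are fixed polynomials in the numbers $\xi^{\mathsf T}W'^l\xi/N$. These numbers converge to the moments of $\mathsf m$, uniformly in $\mu$. Hence there is a deterministic polynomial $q$ such that

$$|p(W)\xi-A\xi|=o(\sqrt N),\qquad A=q(W').$$

The matrix $A$ is independent of $\xi$. Put $a=\int q\,d\mathsf m$ and $b=\operatorname{Var}_{\mathsf m}q$. Equation (5), applied to $q$ and $q^2$, gives uniformly in $i$

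$$A_{ii}\to a,\qquad\max_{j\ne i}|A_{ij}|\to0,\qquad\sum_{j\ne i}A_{ij}^2\to b.$$

By Lindeberg's theorem, $\xi_i(A\xi)_i$ converges in law to $X\sim\mathcal N(a,b)$, with bounded second moments. For fixed $y$, the function

$$\frac1N\sum_i|\xi_i(A\xi)_i-y|=\frac1N\sum_i\big|((A-yI)\xi)_i\big|$$

is convex and $L/\sqrt N$-Lipschitz in its second form. Concentration and a union bound over $\mu$ give

$$\max_\mu\Big|\frac1N\sum_i\big|\xi_i^\mu(p(W)\xi^\mu)_i-y\big|-\mathbb E|X-y|\Big|\to0\tag{C1}$$

in probability.

It remains to identify $a$ and $b$. The second concentration inequality gives $\xi^{\mathsf T}p(W)\xi/N\to a$ and $\xi^{\mathsf T}p(W)^2\xi/N\to a^2+b$, uniformly in $\mu$. Their averages over $\mu$ are $P^{-1}\operatorname{Tr}Wp(W)$ and $P^{-1}\operatorname{Tr}Wp(W)^2$. Thus $a=\int p\,d\nu$ and $b=\operatorname{Var}_\nu p$.

The empirical average in Eq. (C1) is 1-Lipschitz in the operator norm of the matrix. The family $\{f_t:t\le T\}$ can be uniformly approximated near $[0,x_+]$ by finitely many polynomials, to any accuracy. Hence Eq. (C1) holds uniformly for this family.

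Finally, for a law with distribution function $F$, the function $y\mapsto\int|x-y|\,dF(x)$ is convex with right derivative $2F(y)-1$. Convergence of these convex functions to a smooth limit implies convergence of the distribution functions. The convergence is uniform in $y$ and $t$, because $(a_t,b_t)$ ranges over a compact set with $b_t>0$. ∎
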